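# Inverse Reinforcement Learning Is Computationally Harder than Standard Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse reinforcement learning (IRL) is usually solved by calling a reinforcement learning (RL) algorithm in a loop. For linear rewards and complete expert trajectories, polynomially many calls suffice. Zhao, Wang and Bai studied offline and online protocols in which the expert instead labels states visited by another policy. They showed that IRL is then about as easy as RL in tabular MDPs, and left function approximation open.

We prove that in both protocols IRL is computationally harder than RL, already for linear rewards and known dynamics. Offline, under the learning with errors assumption, no polynomial-time algorithm finds a near-optimal policy, or even one reward in the class that approximately explains the expert. This holds although the data cover every policy and all action gaps are inverse polynomial. Online, finding a near-optimal policy is hard if one-way functions exist, and every black-box reduction to RL unconditionally needs exponentially many calls. In all our instances RL takes polynomial time, and polynomially many samples suffice for IRL.

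## 1 Introduction

Inverse reinforcement learning (IRL) infers what an expert wants from what the expert does (Ng and Russell, 2000). Its standard algorithm proposes a reward, solves the resulting RL problem, compares the solution with the expert, and repeats. With linear rewards and complete expert trajectories, this loop matches the expert after polynomially many iterations (Abbeel and Ng, 2004; Syed and Schapire, 2007). The inner RL problem is therefore commonly regarded as the computational bottleneck of IRL.

Often the expert is **not in control of the system**, and only says what should have been done at states reached by someone else. Zhao, Wang and Bai (2023) formalized IRL with this feedback, both for a fixed behavior policy and for an exploring learner. They asked whether it is harder than standard RL. For tabular MDPs they gave polynomial-time algorithms with sample complexities resembling those of RL, and they listed **function approximation** as an open direction. Its most basic case leads to the following question:

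<p align="center"><b>If rewards are linear, the dynamics are known, and RL is easy, must IRL be easy too?</b></p>

We show that the answer is no. Our contributions are as follows.

- We show that polynomially many samples always suffice, given coverage in the offline case. Polynomial time also suffices if the data cover all policies and the expert demonstrates for a constant fraction of the horizon at a time (Section 3).
- We introduce the *token game*, an MDP with linear rewards in which an agent profits from reporting its reward parameter, yet all reports that miss it are equally bad. This lets us prescribe the optimal actions almost freely (Section 4).
- We prove that offline IRL is intractable under learning with errors (LWE). The environment is one known tabular MDP with a random context, and the behavior policy is uniform. Hardness persists for long expert demonstrations, for low-temperature maximum-entropy experts, and for concentrability close to 1 (Section 5).
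- We prove that online IRL is intractable if one-way functions exist, and give an unconditional exponential lower bound for black-box reductions to RL (Section 6).

### 1.1 Related work

**Theory of IRL.** Metelli et al. (2023) and Zhao et al. (2023) study the sample complexity of tabular IRL. Lazzati et al. (2024) show that recovering the entire feasible reward set of a linear MDP can take as many samples as there are states. That obstacle is statistical, and it does not apply to finding a good policy. Joshi et al. (2025) obtain fast rates for finite reward classes, and our online sample bound uses their weight update. Viano et al. (2026) give information-theoretic lower bounds for offline imitation under value realizability.

**Reductions to RL.** Besides the works above, maximum-entropy IRL (Ziebart et al., 2008) also has an inner RL loop. Swamy et al. (2023) make that loop cheaper by using the expert's state distribution. These methods rely on expert trajectories. DAgger (Ross et al., 2011) uses our online feedback, but assumes an online learner for a policy class.

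**Computational lower bounds.** Hardness is known for RL with linear value functions (Kane et al., 2022), for exploration relative to regression (Golowich et al., 2024), and for misspecified imitation (Rohatgi et al., 2025). We know of no earlier superpolynomial computational separation between realizable IRL and RL.

**Techniques.** Using ciphertexts as training examples goes back to Kearns and Valiant (1994), and for Regev's (2009) cryptosystem to Klivans and Sherstov (2009). We also borrow secret sharing by residues (Asmuth and Bloom, 1983), scoring rules from convex functions (Savage, 1971), incentives through promised future utility (Spear and Srivastava, 1987), and the extension of Lovász (1983).

## 2 Preliminaries

**Environments.** An environment is an episodic MDP with horizon $H$, a finite but possibly exponentially large state space, and at most $A$ actions per state. Its rewards $r^\theta_h(s,a)$ are affine in a parameter $\theta\in[0,1]^d$, that is, linear with one known coefficient. The return from any step onward lies in $[-1,1]$. An episode that ends early moves to an absorbing state with zero reward.

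The learner is given three polynomial-time programs:

- a simulator of the initial distribution and the transitions;
- a program that returns the coefficients of $\theta\mapsto r^\theta_h(s,a)$;
- an exact *planner*, which returns an optimal action for any $(\theta,h,s)$.

Only the true parameter $\theta^\star$ is unknown.

**Values and coverage.** The *gap* of an action is $\Delta^\theta_h(s,a)=V^\star_h(s;\theta)-Q^\star_h(s,a;\theta)\in[0,2]$. The suboptimality of a policy $\pi$ equals $\mathbb E^\pi\sum_h\Delta_h^\theta(s_h,a_h)$, and $\pi$ is *$\epsilon$-optimal* if this is at most $\epsilon$. The expert $\pi^{\mathsf E}$ is deterministic and optimal for $\theta^\star$ at every state.

Let $d_h^\pi$ denote the state-action distribution of $\pi$ at step $h$. A behavior policy $\pi^{\mathsf b}$ has *single-policy concentrability* $C$ if $d_h^{\pi^{\mathsf E}}\le C d_h^{\pi^{\mathsf b}}$ for all $h$. It has *all-policy concentrability* $C$ if this holds for every policy in place of $\pi^{\mathsf E}$.

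### 2.1 Inverse reinforcement learning

**Protocols.** We use the two protocols of Zhao et al. (2023). Rewards are never observed.

- *Offline:* the learner receives independent episodes of $\pi^{\mathsf b}$, with the label $e_h=\pi_h^{\mathsf E}(s_h)$ at every step.
- *Online:* at each step the learner sees $s_h$, chooses $a_h$, and then sees $e_h$.

Their other feedback option, $\mathbf 1\{a_h=e_h\}$, is weaker, so our lower bounds cover it. Offline, we also allow stronger *$k$-step feedback*, in which each $s_h$ comes with an independent expert rollout of $k$ actions from $s_h$. Thus $k=1$ gives labels and $k=H$ gives complete expert trajectories.

In *standard RL* the learner observes the rewards $r_h^{\theta^\star}(s_h,a_h)$ in place of the labels, and must output an $\epsilon$-optimal policy.

**Learning goals.** An IRL algorithm must attain one of the following with probability at least $2/3$.

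- **(P)** Output an $\epsilon$-optimal policy for $\theta^\star$, given as an arbitrary randomized circuit.
- **(F)** Output any $\hat\theta\in[0,1]^d$ for which the expert is $\epsilon$-optimal.
- **(M)** Output a circuit computing a reward $\hat r_h(s,a)\le-\mathbf 1\{a\ne\pi_h^{\mathsf E}(s)\}$ under which the expert's expected return is at least $-\epsilon$.

Goal (M) follows from the monotone reward-mapping guarantee of Zhao et al., at their single parameter $(V,A)=(0,1)$ and with evaluation policy $\pi^{\mathsf E}$.

Goal (M) implies (P) with accuracy $2\epsilon$. Indeed, the policy $\arg\max_a\hat r_h(s,a)$ departs from the expert only where the expert's action has $\hat r\le-1$. Since $\hat r\le0$, an expert trajectory meets such a state with probability at most $\epsilon$.

## 3 When IRL is tractable

Two upper bounds, both built from known ideas, locate the difficulty. Their proofs are in Appendix B.

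**Proposition 1 (Few samples suffice).** *In every environment, (P) and (F) can be attained offline from $\tilde O(CHd/\epsilon)$ episodes under single-policy concentrability $C$. Goal (P) can be attained online from $\tilde O(Hd/\epsilon)$ episodes.*

**Proposition 2 (Reduction to RL).** *With $k$-step feedback and all-policy concentrability $C$, goal (P) can be attained offline in time polynomial in $d$, $H$, $1/\epsilon$, the cost of the three programs, and $C^{\lceil H/k\rceil-1}$. For $k=H$, no concentrability is needed.*

The case $k=H$ is the classical reduction. Proposition 2 also shows that a hard instance with good coverage must have a growing horizon. The reason is that the last decision of an episode is a linear classifier, and what is learned there propagates backward.

## 4 The token game

Both lower bounds use one construction. It places the only revealing decision in a final round that is almost never reached, while keeping substantial stakes in the earlier rounds.

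### 4.1 Construction

**Definition 3 (Frame).** A frame consists of a finite set $Z\subset\mathbb R^p$, a collection of *cells* $\sigma\subseteq Z$ of $p+1$ affinely independent points each, an integer $G\ge2$, and a function $g:Z\to[0,G]$. For $T\subseteq\sigma$, let $\ell_{\sigma,T}$ be the affine function equal to $g+2\cdot\mathbf 1_T$ on $\sigma$. We require
$$|\ell_{\sigma,T}|\le G\ \text{ on }Z,\qquad \ell_{\sigma,T}\le g-1\ \text{ on }Z\setminus\sigma. \tag{1}$$

The rewards depend on a *type* $t$, a point in the convex hull of some cell. Fix such a cell, and let $(\lambda_z)_{z\in Z}$ be the barycentric coordinates of $t$ in it, extended by zero. A cell *touches* $t$ if it contains a point $z$ with $\lambda_z>0$.

Set $\gamma=1/(2G+2)$ and $R=n/\gamma$, where $n$ is the security parameter. A *position* is a pair $(\sigma,T)$ with $T\subseteq\sigma$. The points of $T$ are said to hold tokens. Define
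$$p_{\sigma,T}(z)=\begin{cases}\mathbf 1_T(z),&z\in\sigma,\\ \big(g(z)-\ell_{\sigma,T}(z)\big)/(2G),&z\notin\sigma.\end{cases}$$
By (1), the second expression lies in $[1/(2G),1]$.

Each round $j=0,\dots,R-1$ starts in a position $(\sigma,T)$. The agent takes several actions, which name a cell $\sigma'$ and *claim* a subset $U\subseteq\sigma'$. Then one of three things happens.

- **Stop** (probability $\gamma$). The game ends with payment $\ell_{\sigma,T}(t)$.
- **Reset** (probability $\gamma$). The next position $(\sigma'',T'')$ is drawn by a rule that may depend on the agent's actions.
- **Advance** (probability $1-2\gamma$). The next position is $(\sigma',T')$, where each $z\in U$ joins $T'$ independently with probability $p_{\sigma,T}(z)$.

In round $R$, the agent names a cell $\sigma'$. It is paid the value at $t$ of the affine function equal to $g+\mathbf 1_T$ on $\sigma'$. We may also let the agent *quit* during a round, with payment $-G$.

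The transitions do not depend on $t$, and the single payment is affine in $t$. We analyze payments on this scale, and divide them by $G$ to obtain the rewards of the environment.

### 4.2 Optimal play

Let $F_T=\sum_z\lambda_z(g(z)+\mathbf 1_T(z))$. Define the *loss* and the *bonus* of a completed round by
$$L=(1-2\gamma)\sum_{z\notin U}\lambda_z\,p_{\sigma,T}(z),\qquad B=\mathbb E\sum_{z\in T''}\lambda_z .$$
Call an episode a *hit* if it ends in a completed round in which $\sigma$ or $\sigma'$ touches $t$.

**Lemma 4 (Token game).** *Suppose that always $B\le B^\star\le1$, and that every round $j<R$ can be played with $L=0$ and $B=B^\star$. Then:*

*(a) The optimal value at the start of round $j$ is $F_T+c_j$, where $c_j\in[0,B^\star]$ does not depend on the position.*

*(b) Completing a round $j<R$ and then playing optimally is worth $F_T+c_j-L-\gamma(B^\star-B)$.*

*(c) In round $R$, naming $\sigma'$ loses at least $\sum_{z\notin\sigma'}\lambda_z$, and loses nothing if this sum is zero.*

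*(d) A policy with suboptimality $\epsilon$ from the start of round 0 produces a hit with probability at least $1-\epsilon$.*

The proof is in Appendix C. The payment scores the *previous* report. If that report was wrong, the expected shortfall is refunded as tokens on the points now claimed, and a token at $z$ is worth exactly $\lambda_z$.

Consequently, all reports that do not touch $t$ have the same loss, however far from $t$ they are. An optimal agent has no reason to move toward its type, so its individual actions need not point toward it. Yet by (d), a good policy must locate $t$.

## 5 IRL in the offline setting

### 5.1 Setting

We use decisional LWE with a binary secret and polynomial modulus. It follows from the worst-case hardness of approximating lattice problems within polynomial factors (Regev, 2009; Brakerski et al., 2013).

**Assumption 5 (LWE).** There is an integer $\nu$ such that the following holds for every polynomial modulus $M(n)\ge n^{\nu+1}$. Let $\theta^\star\in\{0,1\}^n$ and $\alpha_1,\dots,\alpha_{n^2}\in\mathbb Z_M^n$ be uniform. For some distribution of integer errors $|\eta_i|\le n^\nu$, independent of the $\alpha_i$, no polynomial-time algorithm distinguishes the pairs $(\alpha_i,\beta_i)$ with $\beta_i=\langle\alpha_i,\theta^\star\rangle+\eta_i$ from uniform pairs with constant advantage.

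### 5.2 Lower bound

**Theorem 6 (Offline IRL is hard).** *Under Assumption 5, for every polynomial $k=k(n)$ there is a family of environments with $d=n$, together with parameters $\theta^\star$, such that:*

*(a) The environment is a tabular MDP of size $\mathrm{poly}(n)$, paired with a context $(x_0,x)$ drawn once per episode. The context does not affect transitions, and each reward is a known affine function of $x_0+\langle x,\theta\rangle$.*

*(b) The uniformly random policy $\pi^{\mathsf b}$ has all-policy concentrability $\mathrm{poly}(n)$.*

*(c) Every state has a unique optimal action for $\theta^\star$, and every other action has gap $\Omega(n^{-10})$.*

*(d) Standard RL from episodes of $\pi^{\mathsf b}$ takes time $\mathrm{poly}(n,1/\epsilon)$.*

*(e) For some $\epsilon=\Omega(n^{-4})$, no polynomial-time algorithm attains (P), (F) or (M) on the family from episodes of $\pi^{\mathsf b}$ with $k$-step feedback.*

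The proof is in Appendix D. By (a), value iteration plans exactly for any reward, so the difficulty does not lie in the inner RL problem. Parts (b) and (c) rule out poor coverage and adversarial tie-breaking as its source.

In the construction, the expert reports the integer part of $t=x_0+\langle x,\theta^\star\rangle$ through two residues. Together they determine this integer, but either one alone is pseudorandom given the context. An expert trajectory shows both residues, whereas an episode of $\pi^{\mathsf b}$ almost always shows at most one.

**Corollary 7 (Robustness).** *Fix $\delta\in(0,1)$. Under Assumption 5, goal (P) remains intractable at inverse-polynomial accuracy in each of the following cases:*

*(i) The feedback consists of expert rollouts of length $k\ge H^{1-\delta}$.*

*(ii) The feedback comes from the maximum-entropy expert at a suitable inverse-polynomial temperature.*

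*(iii) The behavior policy has single-policy concentrability $1+\delta$.*

Cases (i) and (iii) are close to the tractable regime. By Proposition 2, IRL is efficient when $k=\Omega(H)$ and all policies are covered. It is also efficient at single-policy concentrability exactly 1, where the data are expert trajectories.

## 6 IRL in the online setting

### 6.1 Setting

An online learner can walk through the previous environment and collect both residues in one episode. We therefore need a different construction. The type is now $\theta$ itself, and a claim counts only if it is preceded by a valid authentication tag.

### 6.2 Lower bound

**Theorem 8 (Online IRL is hard).** *If one-way functions exist, there are environments with $d=A=n$ and $H=\mathrm{poly}(n)$ such that:*

*(a) There is an exact polynomial-time planner for all $\theta\in[0,1]^n$.*

*(b) Online standard RL finds an exactly optimal policy in polynomial time.*

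*(c) When the expert follows the planner, no polynomial-time online algorithm attains (P) or (M) with $\epsilon=1/(32n^3)$.*

**Corollary 9 (No black-box reduction).** *Consider a computationally unbounded online algorithm that accesses the three programs only as oracles, as does its output policy. Suppose it attains (P) with $\epsilon=1/(32n^3)$ in all environments of the size in Theorem 8. Then its total number of episodes and oracle calls is $2^{\Omega(n)}$.*

The corollary needs no assumption. Both proofs are in Appendix E.

The timing of the label is decisive. A learner who saw $e_h$ before choosing $a_h$ could follow the expert and apply Proposition 2 with $k=H$.

## 7 Conclusion

The tabular parity between IRL and RL does not extend to linear rewards. When the expert only labels another policy's states, IRL can be intractable even though the data suffice and RL is easy. Efficient algorithms for these protocols must use structure beyond a planner and coverage.

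Our instances are worst-case constructions. We leave open the case of high-temperature maximum-entropy experts, and that of rollouts of length $H^{1-o(1)}$ but $o(H)$.

## A Technical tools

Throughout, $n$ is sufficiently large. We ignore the exponentially small error of sampling rational probabilities with fair coins.

**Online gradient ascent** (Zinkevich, 2003). Let $D_1,\dots,D_I$ be affine functions on $[0,1]^d$ with gradients of Euclidean norm at most 4. One can efficiently choose each $\theta_i$ from $D_1,\dots,D_{i-1}$ so that $\sum_i(D_i(\theta)-D_i(\theta_i))\le4\sqrt{dI}$ for every $\theta$.

**Leftover hash lemma** (Dodis et al., 2008). Let $y_1,\dots,y_{n^2}$ be independent uniform elements of a finite abelian group $Y$, and let $S\subseteq[n^2]$ be uniform. Let $\phi$ be a function with at most $q$ values, chosen independently of the $y_i$. Then, jointly with $(y_i)_i$ and $\phi(S)$, the sum $\sum_{i\in S}y_i$ is within total variation distance $\sqrt{q|Y|2^{-n^2}}$ of an independent uniform element.

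**Pseudorandom functions** (Goldreich et al., 1986; Håstad et al., 1999). If one-way functions exist, there are polynomial-time functions $f_z:\{0,1\}^n\to\{0,1\}^n$, indexed by $z\in\{0,1\}^n$, with the following property. For uniform $z$, no polynomial-time oracle algorithm distinguishes $f_z$ from a random function with inverse-polynomial advantage.

## B Proofs for Section 3

The return of a trajectory is affine in $\theta$ and bounded by 1 on the cube. Its gradient therefore has $\ell_1$ norm at most 2.

### B.1 Proof of Proposition 1

Let $\zeta=\epsilon/(4H)$. Let $\Gamma$ be a grid within $\ell_\infty$ distance $\zeta/4$ of every parameter, so that $\log|\Gamma|=\tilde O(d)$. Let $\theta_0\in\Gamma$ be nearest to $\theta^\star$. Gaps and suboptimalities under $\theta_0$ and $\theta^\star$ differ by at most $\zeta$.

Call an action *bad* for $\theta$ if its gap exceeds $\zeta$. No expert action is bad for $\theta_0$.

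*Offline.* Draw $\lceil(8CH/\epsilon)\ln(3|\Gamma|)\rceil$ episodes, and discard every grid point for which some label is bad. By a union bound, with probability at least $2/3$, each surviving point has probability at most $\epsilon/(8CH)$ of a bad label in a fresh episode. Under each survivor, the expert's suboptimality is then at most
$$H\zeta+2HC\cdot\frac{\epsilon}{8CH}=\frac\epsilon2 .$$
So any survivor attains (F). A policy that minimizes the largest suboptimality over the survivors is $\epsilon/2$-optimal for $\theta_0$, and hence attains (P).

*Online.* We use the update of Joshi et al. (2025). Give each grid point weight 1. During an episode, play at each state the action that is bad for the least total weight. Afterwards, pick one step uniformly at random. Set to zero the weights of the points for which the label at that step is bad. Double the other weights for which the learner's action is bad.

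By the choice of action, the total weight never increases. So the weight of $\theta_0$ doubles at most $\log_2|\Gamma|$ times, and the expected total number of actions bad for $\theta_0$ is at most $H\log_2|\Gamma|$.

Run $K\ge(12H/\epsilon)\log_2|\Gamma|$ episodes and output the policy of a random one. By Markov's inequality, with probability at least $2/3$ it takes at most $\epsilon/4$ bad actions in expectation. Its suboptimality is then at most $H\zeta+\zeta+\epsilon/2\le\epsilon$. ∎

### B.2 Proof of Proposition 2

Let $J=\lceil H/k\rceil$. For $j=J-1,\dots,0$, we build a policy $\hat\pi^j$ that starts at step $h=1+jk$.

For $i=1,\dots,I$, take the state $s_h$ of a fresh episode. Form two trajectories from it. The first is the expert rollout, continued by $\hat\pi^{j+1}$ if $j<J-1$. The second follows the planner for $\theta_i$. Let $D_i(\theta)$ be the first return minus the second, and choose the $\theta_i$ by online gradient ascent. Let $\hat\pi^j$ be the uniform mixture of the $I$ planner policies.

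Since the planner is optimal, $\mathbb E D_i(\theta_i)\le0$. Hence $\frac1I\sum_i\mathbb ED_i(\theta^\star)\le4\sqrt{d/I}$.

Let $\epsilon_j$ be the expected suboptimality of $\hat\pi^j$ from a behavior state at step $h$, with $\epsilon_J=0$. The first trajectory is optimal for $k$ steps, so by concentrability its expected suboptimality is at most $C\epsilon_{j+1}$. Therefore
$$\epsilon_j\le C\epsilon_{j+1}+4\sqrt{d/I},\qquad\text{and so}\qquad\epsilon_0\le4JC^{J-1}\sqrt{d/I}.$$
Choose $I$ so that $\epsilon_0\le\epsilon/3$, and apply Markov's inequality. ∎

## C Proof of Lemma 4

The affine function paid in round $R$ is $\frac12(\ell_{\sigma',\emptyset}+\ell_{\sigma',T\cap\sigma'})$. It equals $g+\mathbf 1_T$ on $\sigma'$, and by (1) it is at most $g-1$ elsewhere on $Z$. Averaging with the weights $\lambda_z$ proves (c), and proves (a) for $j=R$ with $c_R=0$.

For earlier rounds, we use the identity
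$$\gamma\,\ell_{\sigma,T}(z)+\gamma\, g(z)+(1-2\gamma)\big(g(z)+p_{\sigma,T}(z)\big)=g(z)+\mathbf 1_T(z),\qquad z\in Z. \tag{2}$$
For $z\in\sigma$, the left side is $g+2\gamma\mathbf 1_T+(1-2\gamma)\mathbf 1_T$. For $z\notin\sigma$, the identity holds because $(1-2\gamma)/(2G)=\gamma$.

Assume (a) for round $j+1$. Completing round $j$ is then worth
$$\gamma\,\ell_{\sigma,T}(t)+\gamma(F_\emptyset+B)+(1-2\gamma)\Big(F_\emptyset+\sum_{z\in U}\lambda_zp_{\sigma,T}(z)\Big)+(1-\gamma)c_{j+1}.$$
Averaging (2) with the weights $\lambda_z$ shows that this equals $F_T-L+\gamma B+(1-\gamma)c_{j+1}$. This is at least $-1$, so quitting is worse by at least $G-1\ge1$. Parts (a) and (b) follow with $c_j=\gamma B^\star+(1-\gamma)c_{j+1}$.

For (d), define the *shortfall* of a round as the optimal value at its start, minus the value of the agent's play in that round followed by optimal play. Shortfalls are nonnegative, and their expected sum is the suboptimality.

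Consider a completed round $j<R$ in which neither $\sigma$ nor $\sigma'$ touches $t$. Its shortfall is at least $L\ge(1-2\gamma)/(2G)=\gamma$, and it ends the game with probability $\gamma$. Quitting has shortfall at least 1, and so does failing to touch $t$ in round $R$. Thus the probability that a given round ends the episode without a hit is at most its expected shortfall. Summing over rounds proves (d). ∎

## D Proofs for Section 5

### D.1 Hard instance construction

**Frame.** Let $m=6n$ and $N=m(m+1)$. Take $Z=\{0,\dots,N\}$, $g(z)=3z^2$ and $G=4N^2$. For $0\le v<N$, cell $v$ is $\{v,v+1\}$.

At distance $i\ge1$ from a cell $\sigma$, we have $g-\ell_{\sigma,\emptyset}=3i(i+1)$ and $|\ell_{\sigma,T}-\ell_{\sigma,\emptyset}|\le2(i+1)$. Since $i\le N-1$, this gives (1).

**Rounds.** A round $j<R$ consists of a corridor, a *first decision* $a\in\mathbb Z_m$, another corridor, and a *second decision* $a'\in\mathbb Z_{m+1}$. A corridor has $n+k$ steps, each with the two actions continue and quit. The named cell is the unique $v$ with $v\equiv a\pmod m$ and $v\equiv a'\pmod{m+1}$, and both of its points are claimed. Round $R$ is a single choice among the $N$ cells.

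For an integer $v$, let $[v]_a$ be the element of $\{v-1,v,v+1\}$ congruent to $a$ modulo 3. This is well defined because $3\mid m$. Put
$$y_1(v)=v\bmod m,\qquad y_2(a,v)=[v]_a\bmod(m+1).$$
As functions of $v$, these have periods $m_1=m$ and $m_2=3(m+1)$. Both periods divide $N$.

A reset draws a uniform cell $v$ and a fair coin. Both points of cell $v$ receive tokens if the coin is heads and $a=y_1(v)$, or if it is tails and $a'=y_2(a,v)$. Otherwise neither does.

**Nodes and initial distribution.** A *node* records the round, the step within it, the position, and $a$ once it is chosen. A stop leads to a single-action node of the same round that delivers the payment. There are $W=\mathrm{poly}(n)$ nodes, and $H=O(n^5(n+k))$. The *root* is the start of round 0 in position $(\{0,1\},\emptyset)$.

With probability $1/2$, the episode starts at the root. Otherwise a uniform node is drawn, say in round $j$. With probability $(1-\gamma)^j$, the agent waits in single-action states until that node's time step and then enters it. With the remaining probability, the episode ends.

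**Contexts.** Let $q=4n^{\nu+2}$, and take LWE samples $(\alpha_i,\beta_i)$ with modulus $Nq$. The description of the environment contains their residues modulo $q$.

To draw a context, choose a uniform $S\subseteq[n^2]$. Let $(\bar\alpha,\bar\beta)=\sum_{i\in S}(\alpha_i,\beta_i)\bmod q$, with entries in $\{0,\dots,q-1\}$. Draw $X_l$ uniformly from $\{0,\dots,m_l-1\}^n$ for $l=1,2$, and set
$$x=\bar\alpha/q+X_1+X_2,\qquad x_0=5/2-\bar\beta/q,\qquad t=x_0+\langle x,\theta\rangle .$$

For every $\theta\in[0,1]^n$, we have $1\le t\le5/2+n(4m+2)<N-1$. Let $\eta_S=\sum_{i\in S}\eta_i$, so that $|\eta_S|\le q/4$. At $\theta=\theta^\star$ we have $t\equiv1/2-\eta_S/q\pmod1$, and hence
$$\operatorname{dist}(t,\mathbb Z)\ge1/4. \tag{3}$$

### D.2 Proof of Theorem 6(a)–(d)

**Part (a)** holds by construction. The planner is value iteration for the given context.

**Part (b).** Fix the context. Any policy visits a given node of round $j$ with probability at most $(1-\gamma)^j$. The uniform policy visits that node and takes any given action there with probability at least $(1-\gamma)^j/(2WN)$.

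The probabilities of waiting states and initial states do not depend on the policy. From step 2 onward, the uniform policy is in the absorbing state with probability at least $1/4$. So we may take $C=2WN$.

**Part (c).** Fix any $t\in[1,N-1)$. Let $u=\lfloor t\rfloor$ and $\mu=\operatorname{dist}(t,\mathbb Z)$. Only the cells $u-1,u,u+1$ can touch $t$. Their total $\lambda$-weights are $w_{u-1}=\lambda_u$, $w_u=1$ and $w_{u+1}=\lambda_{u+1}$. These sum to 2, and the outer two lie in $[\mu,1-\mu]$. The bonus is $B=(B_1+B_2)/(2N)$, where
$$B_1=\sum_vw_v\mathbf 1\{a=y_1(v)\},\qquad B_2=\sum_vw_v\mathbf 1\{a'=y_2(a,v)\}.$$

Consider the second decision, after an arbitrary $a$. At most one of the three cells is congruent to $a$ modulo $m$, and if one is, it is $[u]_a$. Hence $a'=y_2(a,u)$ minimizes $L$.

The map $v\mapsto[v]_a$ is constant on blocks of three consecutive integers, so $u$ shares its block with a neighbor. Therefore this $a'$ has $B_2\ge1+\mu$, and every other $a'$ has $B_2\le1-\mu$.

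Now consider the first decision. The choice $a=y_1(u)$, followed by $a'=y_2(a,u)$, gives $L=0$, $B_1=1$ and $B_2=2$. Every other $a$ has $B_1\le1-\mu$.

Thus Lemma 4 applies to every such $t$, with $B^\star=3/(2N)$. In every position the optimal decisions are $y_1(u)$ and $y_2(a,u)$, and other decisions lose at least $\gamma\mu/(2N)$. Quitting loses at least 1, and a wrong choice in round $R$ loses at least $\mu$. By (3), after division by $G$ all nonzero gaps are at least $\gamma/(8NG)=\Omega(n^{-10})$, and the optimal action is unique.

**Part (d).** Given $K$ episodes, use linear programming to find $\hat\theta\in[0,1]^n$ that matches all observed rewards. Among any $K+1$ episodes, at most $n$ contain a linear equation not implied by the other episodes. By exchangeability, a fresh episode contains a mispredicted reward with probability at most $n/(K+1)$.

By (b), this probability is at most $HC$ times larger under any other policy. So planning with $\hat\theta$ has expected suboptimality $O(HCn/K)$. ∎

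### D.3 Proof of Theorem 6(e)

It suffices to rule out (P) and (F) at accuracy $1/(4G)$, which is $1/4$ in payment units. Suppose a polynomial-time learner attains one of them. Below, $t$ is the type under $\theta^\star$ and $u=\lfloor t\rfloor$.

**Step 1: A solution predicts $u$.** We turn a successful output into an efficient predictor $\hat u$ with
$$\Pr(|\hat u-u|\le1)\ge1/4 \tag{4}$$
on a fresh context.

For (P), the policy has average suboptimality at most $1/2$ from the root. Run it from the root, which does not require knowing $\theta^\star$. By Lemma 4(d), the episode is a hit with probability at least $1/2$. Output one of the two cells $\sigma,\sigma'$ of the last round at random. This gives (4).

For (F), let $\hat t=x_0+\langle x,\hat\theta\rangle$ and $\hat u=\lfloor\hat t\rfloor$. Apply Lemma 4(d) to the expert's policy, with type $\hat t$. With probability at least $1/2$, a cell of the last round touches $\hat t$. Both of those cells equal $u$, unless the last round is round 0 or follows a reset. These exceptions have probability at most $\gamma+\gamma/(1-\gamma)\le1/4$, which gives (4).

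**Step 2: Sampling a context together with one residue.** Fix $l\in\{1,2\}$, and suppose we hold the full LWE samples. Draw $S$ and write
$$\sum_{i\in S}(\alpha_i,\beta_i)\equiv(\bar\alpha,\bar\beta)+q(\tilde\alpha,\tilde\beta)\pmod{m_lq}.$$
This is possible because $m_lq$ divides $Nq$. Draw $X_{3-l}$ as before, set $X_l=(\tilde\alpha-X_{3-l})\bmod m_l$, and form the context.

Then $x\equiv\bar\alpha/q+\tilde\alpha\pmod{m_l}$. Since $\theta^\star$ is integral, it follows that $t\equiv5/2+\tilde\beta-\eta_S/q\pmod{m_l}$. Therefore
$$u\equiv\tilde\beta+2\pmod{m_l}. \tag{5}$$

Given $\theta^\star$, the context is a function of $(\bar\alpha,\tilde\alpha,\eta_S,X_{3-l})$. A true context is the same function with $\tilde\alpha$ replaced by an independent uniform vector. Apply the leftover hash lemma in $\mathbb Z_{Nq}^n$ with $\phi(S)=\eta_S$. Since $(Nq)^{n+1}=2^{O(n\log n)}$, the two context distributions are within total variation distance $2^{-n}$, on average over the LWE instance.

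**Step 3: Simulating an episode.** First draw the starting node. If it is not followed by any decision, draw a context directly, since all expert actions are then trivial. Otherwise, let $l$ indicate whether the next decision is a first or a second decision, and draw the context by Step 2.

By (5) and the periodicity of $y_l$, we know the expert's action at that decision. We also know that the expert continues in corridors. All transitions and behavior actions can be sampled without $\theta^\star$. So we can generate the episode and its expert rollouts, unless one of them needs an action at a later decision or in round $R$.

This can happen in only two ways:

- The episode starts in round $R-1$ or $R$. This has probability at most $(1-\gamma)^{R-1}\le2e^{-n}$.
- The uniform policy continues $n$ times in the corridor after the decision. This has probability at most $2^{-n}$. If it continues fewer times, every $k$-step rollout ends within that corridor.

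Episodes are independent given the LWE instance. Hence polynomially many of them can be simulated with negligible total error.

**Step 4: Breaking LWE.** Given candidate LWE samples, build the environment, simulate a dataset, and run the learner within its time bound. Draw one more context by Step 2 with $l=1$. Accept if $\hat u-\tilde\beta-2$ is congruent to $-1$, $0$ or $1$ modulo $m$.

On LWE samples, (4) and (5) show that we accept with probability at least $\frac23\cdot\frac14-o(1)$.

On uniform samples, apply the leftover hash lemma in $\mathbb Z_{Nq}^{n+1}$. The last subset sum is nearly uniform and independent of everything drawn before it. So $\tilde\beta$ is nearly uniform given the context and the predictor, and we accept with probability at most $3/m+o(1)$. This contradicts Assumption 5. ∎

### D.4 Proof of Corollary 7

*(i)* Take $k=n^{\lceil6/\delta\rceil}$. Then $H=O(n^5k)\le k^{1+\delta}$, so $k\ge H^{1-\delta}$.

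*(ii)* At temperature $\tau$, the expert picks actions with probability proportional to $\exp(Q^\tau/\tau)$. The entropy-regularized values satisfy $0\le Q^\tau-Q^\star\le\tau H\ln A$. Let $\Delta$ be the gap bound of Theorem 6(c), and take $\tau\le\Delta/(n+(H+1)\ln A)$.

At every state, this expert then deviates from $\pi^{\mathsf E}$ with probability at most $e^{-n}$. Datasets of polynomial size from the two experts are therefore negligibly far apart.

*(iii)* Take $k=1$ and $\rho=\delta/C$. Prepend a step with two actions. The second action enters the old environment. The first enters it with probability $\rho$, and otherwise ends the episode with reward 1. The context is drawn on entry.

By Lemma 4(a), values in the old environment are at most $(3N^2+2)/G\le4/5$, so the expert takes the first action. Let the behavior policy take it with probability $1/(1+\delta)$, and act uniformly afterwards. The occupancy ratio is $1+\delta$ outside the old environment. Inside, it is at most $\rho C(1+\delta)/\delta=1+\delta$.

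Datasets for the new environment can be generated from datasets for the old one. Every policy enters the old environment with probability at least $\rho$. So a $\rho\epsilon$-optimal policy, conditioned on entry, is $\epsilon$-optimal there. Rejection sampling implements this conditioning efficiently, and Theorem 6(e) applies. ∎

## E Proofs for Section 6

### E.1 Hard instance construction

**Frame.** Let $Z=\{0,1\}^n$, whose points we identify with subsets of $[n]$. Each permutation $\omega$ gives a cell $\sigma=\{z_0,\dots,z_n\}$, where $z_i=\{\omega_1,\dots,\omega_i\}$. Take $g(z)=2n|z|(n-|z|)$ and $G=4n^3$. Writing $\tau_i=\mathbf 1_T(z_i)$, we have
$$\ell_{\sigma,T}(t)=\sum_{i=1}^n2n(n-2i+1)\,t_{\omega_i}+2\tau_0+2\sum_{i=1}^n(\tau_i-\tau_{i-1})\,t_{\omega_i}. \tag{6}$$
The coefficients in the first sum decrease in steps of $4n$. At $z\notin\sigma$, that sum is therefore at most $g(z)-4n$. The other terms total at most $2n+2$ in absolute value. This gives (1).

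The type is $t=\theta$. Its weight $\lambda_z$ is the length of the set of levels $c\in(0,1]$ with $\{i:\theta_i\ge c\}=z$. The sets of positive weight form a chain, which lies in the cell of any permutation that sorts $\theta$ in decreasing order.

**Rounds.** The game starts in a fixed position without tokens, and quitting is not available. Each round $j<R$ begins with a uniform public string $\xi\in\{0,1\}^n$. The agent writes *tags* $y_0,\dots,y_n\in\{0,1\}^n$, one bit per step. It then writes a permutation, one element per step. This names the cell $\sigma'=\{z_0,\dots,z_n\}$ and claims
$$U=\{z_i:\ y_i=f_{z_i}(\xi)\},$$
where $f$ is a pseudorandom function family.

A reset leads to $(\sigma',\emptyset)$, so $B=B^\star=0$. In round $R$, the agent writes only a permutation. The state records the round, the position, $\xi$, and everything written in the current round.

### E.2 Proof of Theorem 8

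**Part (a).** During a round $j<R$, call $z$ *alive* if $\lambda_z>0$ and the round can still be completed with $z\in U$. The planner acts as follows.

- In tag $i$, it writes the next bit of $f_z(\xi)$ if some alive $z$ has size $i$. Otherwise it writes 0.
- In the permutation, it takes the smallest alive set that still has unwritten elements, and writes the least such element. If there is no such set, it writes the least unwritten element of $[n]$.

The alive sets form a chain, so this rule claims all of them and minimizes $L$. From the start of a round, it achieves $L=0$. By Lemma 4(b), it is optimal.

In round $R$, put $\tilde g=g+\mathbf 1_T$. After an initial set $z$, writing $i$ and then $i'$, as opposed to the reverse order, changes the payment by
$$(\theta_i-\theta_{i'})\big[\tilde g(z\cup\{i\})+\tilde g(z\cup\{i'\})-\tilde g(z)-\tilde g(z\cup\{i,i'\})\big].$$
The bracket is at least $4n-2>0$. So it is optimal to write the remaining elements in decreasing order of $\theta$.

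**Part (b).** An RL learner can name a fixed cell $\sigma$ in every round, with invalid tags. With probability at least $1-\gamma-e^{-n}$, it then observes the payment $\ell_{\sigma,\emptyset}(\theta^\star)$.

By (6), the identity permutation and its adjacent transpositions reveal all differences $\theta^\star_i-\theta^\star_{i+1}$. The learner can thus sort $\theta^\star$. Always naming the sorting permutation, with all tags valid, is optimal.

**Part (c).** Suppose a polynomial-time learner attains (P) at accuracy $1/(4G)=1/(16n^3)$. Let $\theta^\star$ be uniform in $\{0,1\}^n$, so that $\lambda$ is the point mass at $\theta^\star$.

In a round $j<R$, the expert's labels on tag bits depend on $\theta^\star$ only through $|\theta^\star|$ and $f_{\theta^\star}(\xi)$. Unless the learner has written $y_{|\theta^\star|}=f_{\theta^\star}(\xi)$, no set is alive during the permutation. Each label there is then the least unwritten element.

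Let $O$ be an oracle that is either $f_{\theta^\star}$ or a random function. We distinguish the two cases as follows.

1. Guess $i\in\{0,\dots,n\}$ uniformly.
2. Run the learner, producing labels as above with $i$ in place of $|\theta^\star|$ and $O(\xi)$ in place of $f_{\theta^\star}(\xi)$. Transitions need $f$ only at keys that the learner names, so we can compute them.
3. If the learner ever writes $y_i=O(\xi)$, accept. If a training episode reaches round $R$, reject.
4. Otherwise, run the output policy for one episode and draw a fresh $\xi^\star$. Accept if $f_z(\xi^\star)=O(\xi^\star)$ for some point $z$ in the two cells of the last round.

Suppose $O=f_{\theta^\star}$ and the guess is correct. The simulation is exact until it halts in step 3, and each episode reaches round $R$ with probability at most $e^{-n}$. In a true execution, the learner succeeds with probability at least $2/3$. By Lemma 4(d), one of the two last cells then contains $\theta^\star$ with probability at least $3/4$. Allowing for the guess, we accept with probability at least $(1/2-o(1))/(n+1)$.

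Suppose $O$ is random. The strings $\xi$ and $\xi^\star$ are all distinct, except with negligible probability. The learner must choose each bit of $y_i$ before seeing the corresponding bit of $O(\xi)$. So it writes the correct tag with probability $2^{-n}$ per round. Step 4 accepts with probability at most $2(n+1)2^{-n}$. The total acceptance probability is negligible, which contradicts pseudorandomness.

Finally, (M) at accuracy $1/(32n^3)$ implies (P) at accuracy $1/(16n^3)$. ∎

### E.3 Proof of Corollary 9

Choose $(z,\xi)\mapsto f_z(\xi)$ to be a uniformly random function. Suppose the learner, together with one run of its output policy, uses $K$ episodes and oracle calls. Each call evaluates $f$ at most $\mathrm{poly}(n)$ times. So the distinguisher above makes $K\,\mathrm{poly}(n)$ queries, and its advantage is at least
$$\frac1{2(n+1)}-K^2\,\mathrm{poly}(n)\,2^{-n}.$$

On the other hand, $f_{\theta^\star}$ and an independent random function look identical until $f$ is queried at the key $\theta^\star$. This bounds the advantage by $K\,\mathrm{poly}(n)\,2^{-n}$, whatever the running time. Hence $K\ge2^{n/2}/\mathrm{poly}(n)$. ∎
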